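\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PPoA}{\mathrm{PPoA}}

\title{A Short Proof of the Tight Bound for Pure Price of Anarchy\\ in the Two-Pool Miner's Dilemma with Betrayal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a pool block withholding attack, a mining pool sends miners into a rival pool, where they collect rewards but discard the blocks they find. The resulting game is known as the miner's dilemma. Wang and Chen studied it for two pools when a fraction $p\in[0,1)$ of the infiltrators betray and submit their blocks. They showed that the pure Nash equilibrium exists and is unique, and that the tight bound for the pure price of anarchy ($\PPoA$) is $(1,2]$. Their proof relies on symbolic calculation and on locating the roots of a quartic polynomial. In this paper, we give a short proof of these results, in the same generality, that can be checked by hand. We weight the first-order conditions of the two pools by the pool sizes and add them. This shows that if both pools attack, the total infiltrating power is at most the geometric mean of the pool sizes. The upper bound of $2$ then follows from the AM--GM inequality and a short estimate for a single attacker. The same weighted sum is also the basis of our proofs of existence, uniqueness and tightness.
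\end{abstract}

\section{Introduction}

Bitcoin \cite{nakamoto} rewards miners for solving computational puzzles. Since a single miner rarely succeeds, miners gather in pools, which divide their income according to the partial solutions that each member submits. A member can therefore be paid while discarding every full solution. \citet{eyal} observed that a pool can profit by having some of its miners do this inside another pool, and called the game between two such pools the miner's dilemma.

The mining power lost in this game is measured by the pure price of anarchy ($\PPoA$). For two pools, \citet{alkalay} proved $\PPoA\le 3$, and conjectured that the equilibrium is unique and that $\PPoA\le 2$. \citet{wang} proved both conjectures, in an extended model where a fraction $p\in[0,1)$ of the infiltrators betray. Their approach is to determine the equilibrium, case by case, and then to estimate it.

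We show that there is no need to determine the equilibrium. Let $m_1,m_2$ be the sizes of the pools and $x_1,x_2$ their infiltrating powers. The first-order condition of an attacking pool $i$ says that its average reward $r_i$ is at least a marginal cost $c_i$, which depends neither on $p$ nor on the miners outside the two pools. These costs satisfy
\[
m_1c_1+m_2c_2=1+\frac{m_1m_2\left((x_1+x_2)^2-m_1m_2\right)}{(m_1m_2+m_1x_1+m_2x_2)^2}.
\]
The two pools cannot earn more than the whole reward, so $m_1r_1+m_2r_2\le 1$. If both attack, it follows that $x_1+x_2\le\sqrt{m_1m_2}\le\frac{m_1+m_2}{2}$, so at most half of their power is wasted.

Our contributions are listed below. They hold for two pools of any positive sizes, any amount of outside mining power, and any $p\in[0,1)$.
\begin{enumerate}
\item We prove that an equilibrium satisfies $x_i\le m_i/2$ if only pool $i$ attacks, and $x_1+x_2\le\sqrt{m_1m_2}$ if both pools attack. (Lemma \ref{lem:extreme} and Lemma \ref{lem:nonextreme})
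\item We give short proofs that the pure Nash equilibrium exists and is unique. (Theorem \ref{thm:existence} and Theorem \ref{thm:uniqueness})
\item We deduce the main theorem of \citet{wang}, including its equality case and the tightness of both ends of $(1,2]$. (Theorem \ref{thm:main})
\end{enumerate}
Beyond elementary calculus and convexity, we use only Brouwer's fixed point theorem in the plane.

Section \ref{sec:related} compares our argument with earlier ones, and Section \ref{sec:model} recalls the model. We derive the first-order conditions in Section \ref{sec:foc} and use them to bound the infiltrating power in Section \ref{sec:power}. Existence and uniqueness are proved in Section \ref{sec:existence} and Section \ref{sec:uniqueness}, and the main theorem in Section \ref{sec:ppoa}.

\section{Related Work}
\label{sec:related}

Block withholding goes back to \citet{rosenfeld}, and \citet{luu} studied when it is profitable. \citet{eyal} formulated the game between pools and showed that honest mining is not an equilibrium. \citet{chen} changed the reward rule to discourage the attack.

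\citet{alkalay} proved that the two-pool game without betrayal has a pure equilibrium, and computed it for equal pools and for a system with no other miners. In the latter case their formula gives $x_1+x_2=\sqrt{m_1m_2}$ when both pools attack, and \citet{wang} found the same value for every $p$. Lemma \ref{lem:nonextreme} shows that this value remains an upper bound when there are other miners.

The closest work is \citet{wang}, which contains the only earlier proof of the full theorem that we know. It proves concavity of the rewards by examining higher derivatives with respect to the pool sizes. It then classifies the boundary equilibria by symbolic calculation. For interior equilibria, it eliminates a variable to reach a quartic equation, and treats equal pools, no other miners, and the general case separately. A further substitution into the quartic shows that boundary and interior equilibria cannot coexist. Our proof needs none of these steps. Their analysis also yields formulas for the equilibrium and a test for when it lies on the boundary. These are not part of the main theorem, and we do not rederive them.

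Three ingredients of our proof come from \citet{wang}: the description of equilibria by first-order conditions, the use of equal pools for tightness, and the weights $m_i(m_j+2x_i)$ in Lemma \ref{lem:difference}. They introduced these weights as a step toward the quartic, and Lemma \ref{lem:difference} reduces to their Equation (2) when both derivatives vanish. We use the weights instead to show that any two equilibria are ordered. The projection argument in Section \ref{sec:existence} is the standard proof of existence for variational inequalities \cite{hartman,kinderlehrer}. To our knowledge, Lemma \ref{lem:sum} and its uses here are new.

\section{Model}
\label{sec:model}

We work in the model of \citet{wang}. Two pools have mining powers $m_1,m_2>0$. The other miners have power $t\ge0$ and take no part in the game, and the total power is $m=m_1+m_2+t$. Pool $i$ chooses the power $x_i\in[0,m_i]$ with which it infiltrates its opponent. Throughout, $j$ denotes the opponent of $i$.

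\subsection{Betrayal Assumption}

A fraction $p\in[0,1)$ of the infiltrators submit their full solutions to the pool they have infiltrated. The original miner's dilemma is the case $p=0$. As in \cite{wang}, we exclude $p=1$, for which the rewards are constant. We write
\[
q=1-p,\qquad y=x_1+x_2,\qquad E=m-qy,\qquad D=m_1m_2+m_1x_1+m_2x_2.
\]
Thus $qy$ is the wasted power and $E$ is the effective power of the system.

\subsection{Reward Functions}

When $E>0$, the direct reward $R_i$ and the average reward $r_i$ of pool $i$ are defined by
\begin{equation}\label{eq:def}
R_i=\frac{m_i-x_i+px_j}{E},\qquad (m_i+x_j)\,r_i=R_i+x_ir_j,
\end{equation}
and pool $i$ maximizes $r_i$. Adding the equations for the two pools gives
\begin{equation}\label{eq:budget}
m_1r_1+m_2r_2=R_1+R_2=1-\frac tE.
\end{equation}
The linear system for $(r_1,r_2)$ has determinant $D$, and its solution is
\[
r_i=\frac{(m_j+x_i)R_i+x_iR_j}{D}=\frac{m_1m_2+m_ix_i+pm_jx_j-qx_iy}{DE}.
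\]
We will use it in the form
\begin{equation}\label{eq:reward}
r_i=\frac{1-qu_i}{E},\qquad\text{where}\quad u_i=\frac{m_jx_j+x_iy}{D}.
\end{equation}

The case $E=0$ occurs only at the profile $(m_1,m_2)$ when $t=p=0$, and then both rewards are $0$. At every other profile both rewards are positive, because
\[
D(1-u_i)=(m_1m_2-x_1x_2)+x_i(m_i-x_i)>0.
\]
So a profile with $E=0$ is neither an equilibrium nor a profitable deviation. We discard it and assume $E>0$ from now on.

\section{Characterization of Nash Equilibrium}
\label{sec:foc}

A profile is a pure Nash equilibrium, or simply an equilibrium, if neither pool can raise its average reward by changing only its own strategy. Define the marginal cost of pool $i$ by
\begin{equation}\label{eq:cost}
c_i=\partial_{x_i}u_i=\frac{(2x_i+x_j)D-m_i(m_jx_j+x_iy)}{D^2}=\frac{2x_i}{D}-\frac{m_ix_i^2-m_jx_j^2}{D^2},
\end{equation}
and let $F_i=r_i-c_i$. Differentiating Equation \eqref{eq:reward} gives $\partial_{x_i}r_i=qF_i/E$.

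\begin{lemma}\label{lem:foc}
The function $EF_i$ is strictly decreasing in $x_i$. A profile is an equilibrium if and only if both pools satisfy the following conditions:

(a) if $x_i>0$, then $F_i\ge0$;

(b) if $x_i<m_i$, then $F_i\le0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:foc}]
Completing the square in Equation \eqref{eq:cost}, we get
\begin{equation}\label{eq:square}
1-m_ic_i=\frac{(D-m_ix_i)^2-m_im_jx_j^2}{D^2}=\frac{m_j\left[m_j(m_i+x_j)^2-m_ix_j^2\right]}{D^2}.
\end{equation}
The last numerator does not depend on $x_i$, and it is positive since $m_j(m_i+x_j)^2>m_jm_ix_j\ge m_ix_j^2$. As $\partial_{x_i}D>0$, we have $\partial_{x_i}c_i>0$. Therefore
\[
\partial_{x_i}(EF_i)=\partial_{x_i}(1-qu_i-Ec_i)=-qc_i+qc_i-E\,\partial_{x_i}c_i<0.
\]

The derivative $\partial_{x_i}r_i$ has the sign of $EF_i$, so (a) and (b) are necessary. Conversely, since $EF_i$ is strictly decreasing, (a) makes this derivative positive at all strategies below $x_i$, and (b) makes it negative at all strategies above $x_i$. Hence $x_i$ is a best response.
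\end{proof}

In particular, $(0,0)$ is not an equilibrium, because $F_i(0,0)=1/m>0$.

\section{Total Infiltrating Power}
\label{sec:power}

In this section we bound $y$ using condition (a) alone, which will allow us to reuse the bound when proving existence. The main tool is the following identity.

\begin{lemma}\label{lem:sum}
At every profile,
\begin{equation}\label{eq:sum}
D^2(m_1F_1+m_2F_2)=m_1m_2\left(m_1m_2-y^2\right)-\frac{tD^2}{E}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $L=m_1x_1+m_2x_2$, so that $D-L=m_1m_2$. By Equation \eqref{eq:cost},
\begin{align*}
D^2(m_1c_1+m_2c_2)&=2LD-(m_1-m_2)(m_1x_1^2-m_2x_2^2)\\
&=2LD-L^2+m_1m_2y^2\\
&=D^2-m_1m_2(m_1m_2-y^2).
\end{align*}
Subtract this from Equation \eqref{eq:budget} multiplied by $D^2$.
\end{proof}

\subsection{Extreme Case}

We first consider profiles in which one pool does not attack.

\begin{lemma}\label{lem:extreme}
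If $x_j=0$ and pool $i$ satisfies (a), then $y\le m_i/2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:extreme}]
We may assume $y=x_i>0$, so that $r_i\ge c_i$. Let $\theta=m_j/(m_j+y)<1$. Since $D=m_i(m_j+y)$, Equation \eqref{eq:square} gives $1-m_ic_i=\theta^2$, and Equation \eqref{eq:def} gives $m_jr_j=\theta R_j$. Using Equation \eqref{eq:budget}, we obtain
\[
\theta^2\ \ge\ 1-m_ir_i\ =\ \theta R_j+\frac tE\ \ge\ \theta(1-R_i).
\]
Now $R_i=(m_i-y)/E$ and $E\ge m_j+m_i-y$. Hence
\[
\frac{m_j}{m_j+y}=\theta\ \ge\ 1-R_i\ \ge\ \frac{m_j}{m_j+m_i-y},
\]
which means $y\le m_i-y$.
\end{proof}

\subsection{Non-extreme Case}

When both pools attack, the bound can be read from Equation \eqref{eq:sum}.

\begin{lemma}\label{lem:nonextreme}
If $x_1,x_2>0$ and both pools satisfy (a), then $y\le\sqrt{m_1m_2}$. The inequality is strict if $t>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:nonextreme}]
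We have $F_1,F_2\ge0$, so Equation \eqref{eq:sum} gives $m_1m_2(m_1m_2-y^2)\ge tD^2/E$.
\end{proof}

Lemma \ref{lem:extreme}, Lemma \ref{lem:nonextreme} and the AM--GM inequality together give the following corollary.

\begin{corollary}\label{cor:half}
If both pools satisfy (a), and in particular at every equilibrium, then $y\le\frac{m_1+m_2}{2}$. Equality requires $m_1=m_2$ and $t=0$.
\end{corollary}

\section{Existence of Nash Equilibrium}
\label{sec:existence}

Brouwer's theorem states that a continuous map from a nonempty compact convex subset of $\mathbb R^2$ to itself has a fixed point. Corollary \ref{cor:half} lets us apply it away from $(m_1,m_2)$, so the case $t=p=0$ needs no separate treatment.

\begin{theorem}\label{thm:existence}
For all $m_1,m_2>0$, $t\ge0$ and $p\in[0,1)$, the game has a pure Nash equilibrium.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
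Let $K$ be the compact convex set of profiles with $y\le\frac34(m_1+m_2)$, and let $\Pi$ be the nearest-point projection onto $K$. The map $F=(F_1,F_2)$ is continuous on $K$, so $x\mapsto\Pi(x+F(x))$ has a fixed point $x\in K$. Since $x$ is the point of $K$ nearest to $x+F(x)$,
\[
F(x)\cdot(x'-x)\le0\qquad\text{for all }x'\in K.
\]
Any positive coordinate of $x$ can be lowered without leaving $K$, so both pools satisfy (a). Corollary \ref{cor:half} then gives $y\le\frac12(m_1+m_2)$. Hence any coordinate $x_i<m_i$ can be raised slightly without leaving $K$, so both pools satisfy (b). By Lemma \ref{lem:foc}, $x$ is an equilibrium.
\end{proof}

\section{Uniqueness of Nash Equilibrium}
\label{sec:uniqueness}

The right side of Equation \eqref{eq:sum} is strictly decreasing in each $x_i$, because $y$ and $D$ increase while $E$ decreases. To obtain uniqueness from this, we show that two equilibria would have to be ordered coordinatewise. For that we use the weights of \citet{wang}, which separate the two variables.

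\begin{lemma}\label{lem:difference}
Let $w_i=m_i(m_j+2x_i)$ and $h_i(z)=m_iz\left[2(m_j+t)(m_j+z)-qm_j(m_i+z)\right]$. At every profile,
\begin{equation}\label{eq:difference}
DE\,(w_1F_1-w_2F_2)=h_2(x_2)-h_1(x_1).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:difference}]
Put $k_i=m_ix_i(m_j+x_i)$ and $\ell_i=m_1m_2x_i(m_i+x_i)$, so that $h_i(x_i)=2(m-m_i)k_i-q\ell_i$. Note that $w_1+w_2=2D$ and $w_ix_i=k_i+m_ix_i^2=2k_i-m_1m_2x_i$. From the definitions of $D$, $u_i$ and $c_i$,
\begin{align*}
D(w_1-w_2)&=2D(m_1x_1-m_2x_2)=2(m_1k_1-m_2k_2),\\
D(w_1u_1-w_2u_2)&=y(w_1x_1-w_2x_2)-m_1m_2(m_1x_1-m_2x_2)=2y(k_1-k_2)-(\ell_1-\ell_2),\\
D(w_1c_1-w_2c_2)&=2(w_1x_1-w_2x_2)-2(m_1x_1^2-m_2x_2^2)=2(k_1-k_2).
\end{align*}
Since $EF_i=1-qu_i-Ec_i$, the left side of Equation \eqref{eq:difference} is the sum of these three lines with coefficients $1$, $-q$ and $-E$. As $qy+E=m$, this sum is
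\[
2(m_1k_1-m_2k_2)-2m(k_1-k_2)+q(\ell_1-\ell_2)=h_2(x_2)-h_1(x_1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:uniqueness}
For all $m_1,m_2>0$, $t\ge0$ and $p\in[0,1)$, the pure Nash equilibrium is unique.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:uniqueness}]
By symmetry, assume $m_1\le m_2$. Each $h_i$ is a quadratic with $h_i(0)=0$ and leading coefficient $m_i(2m_j+2t-qm_j)>0$, so it is convex. The linear coefficient of $h_1$ is $m_1m_2(2m_2+2t-qm_1)>0$, so $h_1$ is strictly increasing on $[0,\infty)$.

We first show that $F_2=0$ at every equilibrium. If $x_2=0$, then $x_1>0$ because $(0,0)$ is not an equilibrium. Thus $F_1\ge0\ge F_2$, and Equation \eqref{eq:difference} gives $h_1(x_1)\le0$, which is impossible. So $x_2>0$. Moreover, either $x_2\le m_2/2$ by Lemma \ref{lem:extreme}, or $x_2<y\le\sqrt{m_1m_2}\le m_2$ by Lemma \ref{lem:nonextreme}. Hence $0<x_2<m_2$ and $F_2=0$.

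Now suppose that $x$ and $x'$ are distinct equilibria. Since $EF_2$ vanishes at both and is strictly decreasing in $x_2$, their first coordinates differ, say $x_1<x_1'$. Then $x_1<m_1$ and $x_1'>0$, so
\begin{equation}\label{eq:signs}
F_1(x)\le0\le F_1(x').
\end{equation}
By Equation \eqref{eq:difference},
\[
h_2(x_2)\le h_1(x_1)<h_1(x_1')\le h_2(x_2').
\]
Thus $h_2(x_2')$ exceeds both $h_2(x_2)$ and $h_2(0)=0$. By convexity, $x_2'$ cannot lie in $[0,x_2]$. So $x'$ is larger than $x$ in both coordinates, and the right side of Equation \eqref{eq:sum} is strictly smaller at $x'$ than at $x$. But at both profiles the left side equals $m_1D^2F_1$, which by \eqref{eq:signs} is nonpositive at $x$ and nonnegative at $x'$. This is a contradiction.
\end{proof}

\section{Pure Price of Anarchy}
\label{sec:ppoa}

As in \cite{alkalay,wang}, the social welfare is the effective mining power $m_1+m_2-qy$ of the two pools, and $\PPoA$ is its optimal value divided by its worst value at an equilibrium. Writing $y^*$ for the total infiltrating power at the unique equilibrium, we have
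\[
\PPoA=\frac{m_1+m_2}{m_1+m_2-qy^*}.
\]
We can now prove the main theorem of \citet[Theorem 8.1]{wang}, which we state together with its dependence on $p$.

\begin{theorem}\label{thm:main}
In the two-pool miner's dilemma with $m_1,m_2>0$, $t\ge0$ and betrayal parameter $p\in[0,1)$,
\[
1<\PPoA\le\frac{2}{1+p},
\]
with equality on the right if and only if $m_1=m_2=\frac m2$. For each $p$, every value in $(1,\frac2{1+p}]$ occurs. In particular, the tight bound of $\PPoA$ is $(1,2]$, and $\PPoA=2$ exactly when $m_1=m_2=\frac m2$ and $p=0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $(0,0)$ is not an equilibrium, $y^*>0$ and $\PPoA>1$. By Corollary \ref{cor:half}, $\PPoA\le\frac{2}{2-q}=\frac2{1+p}$, and equality requires $m_1=m_2=\frac m2$.

For the remaining claims, take any $\mu>0$ and $s\in(0,1]$, and set
\[
m_1=m_2=\mu,\qquad t=\frac{\mu(1-s)(2-qs)}{2s},\qquad x_1=x_2=\frac{s\mu}{2}.
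\]
Then $y=s\mu$, $D=\mu^2(1+s)$ and $t/E=(1-s)/(1+s)$, so the right side of Equation \eqref{eq:sum} vanishes. By symmetry $F_1=F_2$, so both are $0$. This profile is therefore the equilibrium, and $\PPoA=\frac{2}{2-qs}$. As $s$ ranges over $(0,1]$, this takes every value in $(1,\frac2{1+p}]$. The choice $s=1$ gives $t=0$, so every game with $m_1=m_2=\frac m2$ attains the upper bound.
\end{proof}

\section{Conclusion}

We have given a short proof that the two-pool miner's dilemma with betrayal parameter $p\in[0,1)$ has a unique pure Nash equilibrium, and that the tight bound of $\PPoA$ is $(1,2]$. The proof also explains why the bound $x_1+x_2\le\frac{m_1+m_2}{2}$ does not depend on $p$, as \citet{wang} observed. The marginal costs do not involve $p$, and the rewards that must cover them total at most $1$ for every $p$.

\citet{wang} conjecture that uniqueness and the same tight bound hold for any number of pools. Equation \eqref{eq:budget} extends to that setting, but our formulas for the marginal costs are specific to two pools, and we do not settle the conjecture.

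\end{document}
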